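\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\DR}{\Delta\mathcal{R}}
\newcommand{\Model}{\mathfrak{S}}
\newcommand{\CT}{\mathfrak{S}^{\mathtt{CT}}}
\newcommand{\Nb}{\mathfrak{N}}
\newcommand{\Learn}{\mathtt{Learn}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dl}[1]{\|#1\|_{\Delta\mathcal{L}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

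\title{Fast Rates for Compressive Statistical Learning\\ from the Lower Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive statistical learning replaces $n$ training samples by a \emph{sketch} of $m$ empirical moments. Gribonval, Blanchard, Keriven and Traonmilin proved that a lower restricted isometry property with constant $C$ bounds the excess risk by a bias plus a sampling term of order $C/\sqrt n$, and asked whether fast rates are possible. We show that the same property, with the same decoder, gives a sampling term of order $C\sqrt m/(tn)$ once the data distribution may be reweighted by factors in $[1-t,1+t]$. For task-driven model sets this costs only a factor $1/(1-t)$ on the bias, and needs no margin condition and no assumption on the hypothesis class. A spectral form of the bound is optimal up to a universal constant, even for learners that keep the whole sample. We also lower the factor $2$ in the original theorem to its optimal value $1$ with a randomized decoder. Finally, we answer a second question of the same authors: the factor $\sqrt k$ in the bias of compressive PCA is an artefact, and can be replaced by a factor of the order of the restricted isometry constant.
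\end{abstract}

\section{Introduction}

When a training collection is too large to be stored or revisited, one can average a feature function $\Phi$ over it and keep only the result. This vector, the sketch, is computed in one pass and is easily merged across machines. The theory of learning from such a vector was set up in \cite{GBKT1}. Its main theorem assumes a lower restricted isometry property (LRIP) on a model set of distributions, and bounds the excess risk by two terms. One is a bias, which measures the distance from the data distribution to the model. The other is the LRIP constant times the Euclidean norm of the sampling noise in the sketch, and is of order $1/\sqrt n$.

Learners with access to the whole collection often converge at rate $1/n$, for instance when the optimal risk is small. Can a learner that only sees the sketch do the same? This question is raised in \cite[Section~6]{GBKT1}. A better concentration inequality cannot answer it, because the noise really has norm of order $1/\sqrt n$. We show instead that most of this noise does little harm to learning.

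\subsection{Inspiration from relative deviation bounds}

Take a histogram with $m$ cells of probabilities $p_1,\dots,p_m$. The error in cell $j$ is about $\sqrt{p_j/n}$, so the heavy cells dominate the Euclidean error. In these cells, however, the error is a small fraction of $p_j$, and multiplying each $p_j$ by a factor in $[1-t,1+t]$ changes a nonnegative risk by at most such a factor. If relative errors up to $t$ are forgiven, only the cells with $p_j\lesssim 1/(t^2n)$ still count. Each contributes at most about $1/(tn)$, for a total of $\sqrt m/(tn)$.

The same turns out to hold for every bounded feature function. Up to an error of order $\sqrt m/(tn)$, the noisy sketch of a distribution is the \emph{exact} sketch of a slightly reweighted distribution. Since the guarantee of \cite{GBKT1} holds for all distributions at once, it can be applied to the reweighted one.

\subsection{Contributions}
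\begin{itemize}
\item We prove a \textbf{fast-rate version} of \cite[Theorem~2.5]{GBKT1}, which is recovered at $t=0$ (Theorem~\ref{thm:main}). For task-driven model sets the bias keeps its original form (Corollary~\ref{cor:ct}).
\item We prove a \textbf{matching lower bound}, for every prescribed covariance spectrum of the features (Theorem~\ref{thm:lower}).
\item We find the \textbf{optimal constant} in the original theorem (Theorem~\ref{thm:const}).
\item For \textbf{compressive PCA} with the rank-$k$ model, we reduce the bias factor from order $\sqrt k$ to order $\delta$, the restricted isometry constant (Theorem~\ref{thm:pca}).
\end{itemize}
We do not remove the bias in general, and we do not reduce sketch sizes. For maximum likelihood models the gain is limited to the constant, and Example~\ref{ex:slow} shows that the LRIP alone cannot give a faster rate there.

\subsection{Related work}

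\paragraph{Guarantees for compressive learning.}
The theorem of \cite{GBKT1} builds on instance optimal decoding \cite{BDPPG}, see also \cite{KG}. It was applied to clustering and Gaussian mixtures in \cite{GBKT2}, and the required isometry properties were revisited in \cite{BG}. It has been extended to quantized sketches \cite{SJ}, to Nystr\"om features \cite{CCDR} and to a H\"older version of the LRIP \cite{VG}. These risk bounds measure the sampling error by the norm of the noise or by a power of it, which leads to the rate $1/\sqrt n$ or a slower one. We know of no earlier fast rate derived from the LRIP alone.

\paragraph{Fast rates with the full data.}
Fast rates for empirical risk minimization rest on a variance condition \cite{BBM} or on smoothness of a nonnegative loss \cite{SST}, together with a complexity bound for the hypothesis class. Truncated sums of eigenvalues like \eqref{eq:rn} below are familiar from that theory. The closest precedent for the factor $\sqrt m$ is the small-loss regret bound of \cite{AJLMT} for online linear optimization. It concerns one particular algorithm, with Gaussian perturbations, and carries a logarithmic factor. Our losses need not be linear in the features, our models need not be convex, and the bound applies to every stable decoder.

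\paragraph{Reweighting.}
Matching moments with bounded weights is the idea behind calibration in survey sampling \cite{DS}. Hayakawa \cite{Hay} approximates the mean of a bounded vector in dimension $m$ by a convex combination of $n$ samples at rate $m/n$. Smirnov and Vershynin \cite{SV} keep a symmetric random walk bounded by discarding a small fraction of its steps. These works modify the sample. We reweight the population, and only in the analysis, since the sample is no longer available when learning takes place.

\paragraph{Minimax decoders.}
The proof of Theorem~\ref{thm:const} solves a symmetric game, as in the von Neumann winner of \cite{DHSSZ}. The minimax theorem was used in \cite{BKM} to improve, in a similar spirit, the constant of minimum distance density estimation.

\paragraph{Sketched PCA.}
A bias factor independent of $k$ was known for a larger model \cite[Theorem~4.1]{GBKT1} and for a convex decoder \cite{KKRT}. For a single fixed covariance matrix, other sketches of size $O(kd/\epsilon)$ achieve relative error $\epsilon$ \cite{TYUC}. Our result concerns the rank-$k$ least squares decoder, for which the question was left open in \cite[Section~4]{GBKT1}, and holds for all distributions simultaneously.

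\subsection{Outline}
Section~\ref{sec:general} recalls the framework and states the general results. Section~\ref{sec:models} treats task-driven model sets and Section~\ref{sec:pca} treats PCA. Lower bounds are in Section~\ref{sec:lower}, and open questions in Section~\ref{sec:conclusion}. The proofs are gathered in the Appendix.

\section{A general fast-rate guarantee}\label{sec:general}

\subsection{Learning from a sketch}

We use the setting of \cite{GBKT1}. A task is given by a loss $\ell:\Z\times\Hyp\to\RR$, and a sketch by a measurable map $\Phi:\Z\to\RR^m$. Complex features are covered by doubling $m$. We only consider distributions $\pi$ under which $\Phi$ and each $\ell(\cdot,h)$ are integrable, and we write
\[
\Risk(\pi,h):=\E_{X\sim\pi}\ell(X,h),\qquad \Risk^\star(\pi):=\inf_h\Risk(\pi,h),\qquad \A(\pi):=\E_{X\sim\pi}\Phi(X).
\]
The sketch of $x_1,\dots,x_n$ is $y=\A(\hat\pi_n)$, where $\hat\pi_n$ is their empirical distribution. The norm $\norm{\cdot}$ is Euclidean. Given a reference hypothesis $h_0$, set $\DR_{h_0}(\pi,h):=\Risk(\pi,h)-\Risk(\pi,h_0)$ and
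\[
D_{h_0}(\pi\|\tau):=\sup_h\big(\DR_{h_0}(\pi,h)-\DR_{h_0}(\tau,h)\big),\qquad \dl{\pi-\tau}:=\sup_{h_0}D_{h_0}(\pi\|\tau).
\]
The LRIP on a model set $\Model$, with constants $C>0$ and $\eta\ge0$, is
\begin{equation}\label{eq:lrip}
\dl{\tau-\tau'}\le C\norm{\A(\tau)-\A(\tau')}+\eta\qquad\text{for all }\tau,\tau'\in\Model.
\end{equation}
\emph{Moment matching}, with tolerances $\nu,\varepsilon,\varepsilon'\ge0$, picks $\tilde\pi\in\Model$ and then $\hat h$ such that
\begin{equation}\label{eq:mm}
\norm{\A(\tilde\pi)-y}\le(1+\nu)\inf_{\tau\in\Model}\norm{\A(\tau)-y}+\varepsilon,\qquad \Risk(\tilde\pi,\hat h)\le\Risk^\star(\tilde\pi)+\varepsilon'.
\end{equation}
We also allow \emph{randomized} procedures. These return a finitely supported distribution $q$ on $\Hyp$, whose loss is $\ell(x,q):=\sum_h q(h)\ell(x,h)$. Procedures are assumed measurable whenever expectations are taken.

\subsection{The known control of the excess risk}

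It is convenient to isolate the one property of a procedure that the analysis uses.

\begin{definition}[Stability]
A procedure $\Learn$ is \emph{$(K,\eta')$-stable} on $\Model$ if
\[
\DR_{h_0}(\tau,\Learn(y))\le K\norm{y-\A(\tau)}+\eta'\qquad\text{for all }y\in\RR^m,\ \tau\in\Model,\ h_0\in\Hyp.
\]
The associated \emph{bias} is $d_{h_0}(\pi,\Model):=\inf_{\tau\in\Model}\big(D_{h_0}(\pi\|\tau)+K\norm{\A(\pi)-\A(\tau)}\big)$.
\end{definition}

\begin{theorem}[{\cite[Theorem~2.5]{GBKT1}}]\label{thm:old}
Under \eqref{eq:lrip}, moment matching is stable with $K=(2+\nu)C$ and $\eta'=\eta+C\varepsilon+\varepsilon'$. Every $(K,\eta')$-stable procedure satisfies, for all $\pi$, $y$ and $h_0$,
\begin{equation}\label{eq:old}
\DR_{h_0}(\pi,\Learn(y))\le d_{h_0}(\pi,\Model)+K\norm{y-\A(\pi)}+\eta'.
\end{equation}
\end{theorem}

\subsection{Improved analysis by reweighting}

\begin{definition}[Reweightings]
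For $t\in[0,1]$, let $\Nb_t(\pi)$ be the set of probability distributions $(1+\xi)\pi$ with $|\xi|\le t$. Define
\[
\rho_t(\pi,y):=\inf_{\pi'\in\Nb_t(\pi)}\norm{y-\A(\pi')},\qquad d^{\,t}_{h_0}(\pi,\Model):=\sup_{\pi'\in\Nb_t(\pi)}d_{h_0}(\pi',\Model).
\]
If $\norm{\Phi(X)-\A(\pi)}\le B$ almost surely for $X\sim\pi$, and $\lambda_1,\dots,\lambda_m$ are the eigenvalues of the covariance matrix of $\Phi(X)$, set for $t>0$
\begin{equation}\label{eq:rn}
r_n(\pi,t):=\Bigg(\sum_{j=1}^m\min\Big(\frac{\lambda_j}{n},\frac{B^2}{t^2n^2}\Big)\Bigg)^{1/2}\le\min\Big(\frac{B}{\sqrt n},\frac{B\sqrt m}{tn}\Big).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Learn$ be $(K,\eta')$-stable on $\Model$, for instance moment matching under the LRIP. Fix $\pi$ and $h_0$, and write $\hat h:=\Learn(y)$ and $f_h:=\ell(\cdot,h)-\ell(\cdot,h_0)$.
\begin{enumerate}
\item For every $y\in\RR^m$ and $t\in[0,1]$,
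\begin{equation}\label{eq:main}
\DR_{h_0}(\pi,\hat h)\le d^{\,t}_{h_0}(\pi,\Model)+t\,\norm{f_{\hat h}}_{L^1(\pi)}+K\rho_t(\pi,y)+\eta'.
\end{equation}
In particular, if the loss is nonnegative,
\begin{equation}\label{eq:mainpos}
(1-t)\Risk(\pi,\hat h)\le(1+t)\Risk(\pi,h_0)+d^{\,t}_{h_0}(\pi,\Model)+K\rho_t(\pi,y)+\eta'.
\end{equation}
\item Let $y$ be the sketch of $n$ i.i.d.\ samples from $\pi$, assume $\norm{\Phi(X)-\A(\pi)}\le B$ almost surely, and let $t\in(0,1]$. Then
\begin{equation}\label{eq:mean}
\big(\E\,\rho_t(\pi,y)^2\big)^{1/2}\le 6\,r_n(\pi,t)\le\frac{6B\sqrt m}{tn},
\end{equation}
and for $\zeta\in(0,1)$, with probability at least $1-\zeta$,
\begin{equation}\label{eq:tail}
\rho_t(\pi,y)\le192\,r_n(\pi,t)+\frac{14B\log(1/\zeta)}{tn}.
\end{equation}
\item If in addition there is $V>0$ such that $\Var_\pi(f_h)\le V\,\DR_{h_0}(\pi,h)$ for all $h\in\Hyp$, then
\begin{equation}\label{eq:bern}
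\E\,\DR_{h_0}(\pi,\hat h)\le2d^{\,t}_{h_0}(\pi,\Model)+12K\,r_n(\pi,t)+\frac{Vm}{n}+2\eta'.
\end{equation}
\end{enumerate}
\end{theorem}

In applications the bias is usually bounded by a function of the optimal risk. Every inequality of that kind improves automatically, however it was obtained.

\begin{corollary}\label{cor:transfer}
Let the loss be nonnegative, and let $F$ be continuous and nondecreasing in both arguments. Suppose that $\Risk(\pi,\Learn(y))\le F\big(\Risk^\star(\pi),\norm{y-\A(\pi)}\big)$ for all $\pi$ and $y$. Then, for all $\pi$, $y$ and $t\in[0,1]$,
\[
(1-t)\Risk(\pi,\Learn(y))\le F\big((1+t)\Risk^\star(\pi),\rho_t(\pi,y)\big).
\]
\end{corollary}

\paragraph{Discussion:}
\begin{itemize}
\item At $t=0$, \eqref{eq:main} is exactly \eqref{eq:old}. The procedure does not depend on $t$, so $t$ can be optimized in the analysis.
\item Suppose that the loss is nonnegative, $h_0$ is optimal, $\Nb_{1/2}(\pi)\subset\Model$ and $\eta'=0$. With $v:=KB\sqrt m/n$ and $t=\min(1/2,\sqrt{3v/\Risk^\star(\pi)})$, the theorem gives
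\[
\E\,\Risk(\pi,\hat h)-\Risk^\star(\pi)\le14\sqrt{v\,\Risk^\star(\pi)}+24v.
\]
When $\Risk^\star(\pi)=0$, the sample size needed for accuracy $\epsilon$ is thus of order $KB\sqrt m/\epsilon$ rather than $(KB/\epsilon)^2$. Under the variance condition of item~3, the rate is $1/n$ whatever the optimal risk.
\item Corollary~\ref{cor:transfer} allows the noise to enter through a power, as it does under the H\"older LRIP of \cite{VG}.
\item For random features the rate can be bounded independently of $m$. Let $\Phi=m^{-1/2}(\phi_{\omega_j})_{j}$ with i.i.d.\ $\omega_j$ and $|\phi_\omega|\le1$, and take $B=2$. If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues in $L^2(\pi)$ of the real part of the average kernel, then
\begin{equation}\label{eq:rf}
\E_\omega\, r_n(\pi,t)^2\le\sum_j\min\big(\mu_j/n,\,4/(tn)^2\big).
\end{equation}
For fixed $t$ and $\mu_j=O(j^{-\alpha})$ with $\alpha>1$, this gives the rate $n^{-1+1/(2\alpha)}$.
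\end{itemize}

\subsection{The optimal constant}

The constant $K$ multiplies both the sampling term and the second part of the bias. A different decoder halves it.

\begin{theorem}\label{thm:const}
Assume \eqref{eq:lrip}, that $\A(\Model)$ is bounded, and that each $\tau\in\Model$ has a risk minimizer. For every $\gamma>0$ there is a randomized procedure which is $(C,\frac32\eta+\gamma)$-stable on $\Model$.

Even for $\eta=0$, this becomes false if $C$ is replaced by $cC$ with $c<1$. For exact moment matching it is false for every $c<2$.
\end{theorem}

This procedure solves a matrix game on a net of the model. We make no claim about its computational cost.

\section{Fast rates for task-driven model sets}\label{sec:models}

Many model sets are defined by a constraint on the support, such as having at most $k$ atoms or lying in a subspace of dimension $k$. They are closed under reweighting, and the supremum in $d^{\,t}_{h_0}$ can then be avoided.

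\begin{theorem}\label{thm:closed}
Let the loss be nonnegative, let $\Learn$ be $(K,\eta')$-stable on $\Model$, and let $t\in(0,1)$. Let $\tau$ satisfy $\Nb_t(\tau)\subset\Model$ and $\norm{\Phi-\A(\tau)}\le B$, $\tau$-almost surely. For any $\pi$ and any coupling $(X,X')$ of $\pi$ and $\tau$, set $U:=\Phi(X)-\Phi(X')$, $\sigma^2:=\E\norm{U}^2$ and
\[
b_n:=\min\Big(\norm{\A(\pi)-\A(\tau)}+\frac{\sigma}{\sqrt n},\ \E\norm{U}\Big).
\]
If $y$ is the sketch of $n$ i.i.d.\ samples from $\pi$ and $\hat h=\Learn(y)$, then for every $h_0$,
\[
\E\,\DR_{h_0}(\pi,\hat h)\le D_{h_0}(\pi\|\tau)+\frac{2t\,\Risk(\tau,h_0)+Kb_n+6K\,r_n(\tau,t)+\eta'}{1-t}.
\]
\end{theorem}

A task is of \emph{compression type} \cite[Definition~3.1]{GBKT1} if $\ell(x,h)=\mathrm{dist}(x,P_hx)^p$, where $\mathrm{dist}$ is a metric and $P_h$ maps each point to a nearest point of the set $P_h\Z$. Its task-driven model set $\CT$ consists of the distributions with zero risk for some hypothesis. Write $P_h\pi$ for the law of $P_hX$ when $X\sim\pi$.

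\begin{corollary}\label{cor:ct}
Consider a compression-type task, a procedure which is $(K,\eta')$-stable on $\CT$, and $h_0\in\Hyp$. Suppose that $\Phi(P_{h_0}\Z)$ has diameter at most $B$ and affine dimension $m_0\le m$. For any $\pi$, with $\sigma^2:=\E_{X\sim\pi}\norm{\Phi(X)-\Phi(P_{h_0}X)}^2$, and any $t\in(0,1)$,
\begin{equation}\label{eq:ct}
\E\,\DR_{h_0}(\pi,\hat h)\le D_{h_0}(\pi\|P_{h_0}\pi)+\frac{K}{1-t}\Big(\norm{\A(\pi)-\A(P_{h_0}\pi)}+\frac{\sigma}{\sqrt n}+\frac{6B\sqrt{m_0}}{tn}\Big)+\frac{\eta'}{1-t}.
\end{equation}
If $p\ge1$ and $\Phi$ is $L$-Lipschitz, the sum of the first two terms in the parentheses can be replaced by $L\,\Risk(\pi,h_0)^{1/p}$.
\end{corollary}

\paragraph{Discussion:}
\begin{itemize}
\item \textbf{Bias.} Up to the factor $1/(1-t)$, the terms of \eqref{eq:ct} that do not depend on $n$ are those obtained from \cite[Lemma~3.2]{GBKT1}. The quantity $L\Risk(\pi,h_0)^{1/p}$ is the bound on $\norm{\A(\pi)-\A(P_{h_0}\pi)}$ used in \cite[Lemma~3.4]{GBKT1}. With that bound no term of order $1/\sqrt n$ remains. For example, when $p=1$ we have $D_{h_0}(\pi\|P_{h_0}\pi)=0$ by \cite[Lemma~3.2]{GBKT1}, and $t=1/2$ gives
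\[
\E\,\Risk(\pi,\hat h)\le(1+2KL)\Risk(\pi,h_0)+\frac{24KB\sqrt{m_0}}{n}+2\eta'.
\]
\item \textbf{Clustering.} Consider $k$-medians ($p=1$) or $k$-means ($p=2$) with separated centers of norm at most $R$. The Fourier sketch of \cite[Theorem~3.1]{GBKT2} has $\norm{\Phi}\le1$ and LRIP constant of order $\sqrt k\,R^p$. Here $B\le2$ and $m_0\le k-1$. With the Lipschitz bound on the bias, the sampling term drops from order $R^p\sqrt{k/n}$ to order $R^pk/n$, for the same sketch and decoder and with no lower bound on the cluster weights.
\item \textbf{Hypothesis class.} As noted in \cite{GBKT1}, one may also apply \eqref{eq:old} to $\hat\pi_n$ and compare with empirical risk minimization. That route needs a separate generalization bound for $\Hyp$. Here the LRIP is the only link between the losses and the features.
\end{itemize}

\section{Illustration with compressive PCA}\label{sec:pca}

For PCA the bias can be improved as well.

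\paragraph{Task and sketch.}
Hypotheses are subspaces $h\subset\RR^d$ of dimension $k<d$, with orthogonal projector $P_h$, and $\ell(x,h)=\norm{x-P_hx}^2$. Let $\Sigma_\pi:=\E_{X\sim\pi}XX^T$. The features are $\Phi(x)=\M(xx^T)$, where $\M$ is linear and satisfies, for some $\delta\in[0,1)$,
\begin{equation}\label{eq:rip}
(1-\delta)\norm{S}_F^2\le\norm{\M(S)}^2\le(1+\delta)\norm{S}_F^2\qquad\text{whenever }\operatorname{rank}S\le2k.
\end{equation}

\paragraph{Learning from the sketch.}
Let $\hat S$ minimize $\norm{\M(S)-y}$ over positive semi-definite matrices of rank at most $k$, and let $\hat h$ be a $k$-dimensional subspace containing its range. For this procedure, \cite[Theorem~4.1]{GBKT1} gives the bias $c_\delta\sqrt k\,\Risk^\star(\pi)$ with $c_\delta\ge2\sqrt2$, and the authors ask whether the growth in $k$ is unavoidable.

\begin{theorem}\label{thm:pca}
Under \eqref{eq:rip}, for every $\pi$ with finite second moments and every $y$,
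\begin{equation}\label{eq:pca1}
\Risk(\pi,\hat h)-\Risk^\star(\pi)\le\frac{54\,\delta\,\Risk^\star(\pi)+31\sqrt k\,\norm{y-\M(\Sigma_\pi)}}{(1-\delta)^2}.
\end{equation}
If $y$ is the sketch of $n$ i.i.d.\ samples from $\pi$ and $\norm{X}\le R$ almost surely, then
\begin{equation}\label{eq:pca2}
\E\,\Risk(\pi,\hat h)-\Risk^\star(\pi)\le\frac{108\,\delta}{(1-\delta)^2}\Risk^\star(\pi)+4\sqrt{\frac{kR^2\,\Risk^\star(\pi)}{n}}+\frac{kR^2}{n}.
\end{equation}
\end{theorem}

\paragraph{Discussion:}
\begin{itemize}
\item The factor in the oracle inequality is independent of $k$ and tends to $1$ with $\delta\to0$, without enlarging the model.
\item The order $\delta$ is right for this decoder. Take $d=2k$, $\Sigma_\pi=\diag(I_k,(1-\delta/2)I_k)$ and $\M(S)=WSW$ with $W=\diag((1-\delta)^{1/4}I_k,(1+\delta)^{1/4}I_k)$, $\delta>0$. For $y=\M(\Sigma_\pi)$, the matrix $W\hat SW$ is the best rank-$k$ approximation of $W\Sigma_\pi W$. It selects the second block, so the excess risk is $k\delta/2\ge\delta\Risk^\star(\pi)/2$.
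\item For \eqref{eq:pca2} we use the matrix structure directly, which gives a better dependence on $k$ than the general theorem. Finer bounds for PCA with the full data are given in \cite{RW}.
\end{itemize}

\section{Optimality of the rates}\label{sec:lower}

The quantity $r_n$ has the right dependence on all its parameters.

\begin{theorem}\label{thm:lower}
Let $C,B>0$ and $m,n\ge1$. In each case below there are a constrained $(m+1)$-medians task, a feature map into $\RR^m$ with $\norm{\Phi}\le B/2$, and a finite family $\mathcal P$ of distributions with the stated properties. The LRIP holds on the set of \emph{all} distributions, with constant $C$ and $\eta=0$. The learner $\hat h$ is arbitrary, may be randomized, and sees the whole sample.
\begin{enumerate}
\item Let $0<t\le1/20$, $m\le800t^2n$ and $\lambda_1,\dots,\lambda_m>0$. Under each $\pi\in\mathcal P$ the covariance of $\Phi(X)$ is at most $\diag(\lambda_1,\dots,\lambda_m)$, and
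\[
\max_{\pi\in\mathcal P}\Big((1-t)\E\,\Risk(\pi,\hat h)-(1+t)\Risk^\star(\pi)\Big)\ge\frac{C}{1600}\Bigg(\sum_{j=1}^m\min\Big(\frac{\lambda_j}{n},\frac{B^2}{t^2n^2}\Big)\Bigg)^{1/2}.
\]
\item Let $m\le2n$. Then $\mathcal P\subset\CT$ and $\max_{\pi\in\mathcal P}\E\,\Risk(\pi,\hat h)\ge CB\sqrt m/(16n)$.
\end{enumerate}
\end{theorem}

The bias vanishes in this theorem, so it matches \eqref{eq:mainpos}--\eqref{eq:mean} and the term in $1/n$ of \eqref{eq:ct}. Two examples show that the other features of our bounds are also needed.

\begin{example}[The term $\sigma/\sqrt n$]\label{ex:median}
Take $\ell(x,h)=|x-h|$ and $\Phi(x)=x$ on $\RR$, as in \cite[Section~2.5]{GBKT1}. The LRIP holds on $\CT$ with $C=2$. For $\pi_\theta:=\frac12\delta_\theta+\frac12\mathcal N(\theta,2\sigma^2)$, $h_0=\theta$ and $\eta'=0$, the only nonzero term in \eqref{eq:ct} is the one in $\sigma/\sqrt n$. Every procedure based on the sketch has expected excess risk at least $\sigma/(32\sqrt n)$ for some $\theta$.
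\end{example}

\begin{example}[Models that are not closed under reweighting]\label{ex:slow}
For each $n$ there are a task with nonnegative loss, a scalar feature with $|\Phi|=1$, and a model of two distributions with zero optimal risk satisfying the LRIP with $\eta=0$, such that every procedure based on the sketch has expected excess risk at least $C/(12\sqrt n)$ on one of them. Thus $d^{\,t}_{h_0}$ cannot be replaced by $d_{h_0}$ in \eqref{eq:mainpos}. The same lower bound holds for maximum likelihood estimation in a model of two distributions.
\end{example}

\section{Conclusion and perspectives}\label{sec:conclusion}

The LRIP was introduced to control the effect of arbitrary noise on a sketch. Sampling noise is far from arbitrary: nearly all of it is explained by a small reweighting of the data distribution. This gives optimal fast rates with the existing sketches and decoders.

\paragraph{Likelihood models?}
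By Example~\ref{ex:slow}, a fast rate for compressive Gaussian mixture estimation has to use more than the LRIP. It would be interesting to know whether one holds uniformly over the mixture weights.

\paragraph{Private sketches.}
The function $\rho_t(\pi,\cdot)$ is $1$-Lipschitz, so adding a vector $w$ to the sketch adds at most $K\norm{w}$ to \eqref{eq:main}. For fixed privacy parameters, the Gaussian mechanism has $\norm{w}$ of order $B\sqrt m/n$ when the features are bounded by $B$. This is the order of our sampling term. The optimal joint dependence on $t$ and the privacy parameters remains to be found.

\paragraph{Sharper bias for other tasks?}
Theorem~\ref{thm:pca} uses both sides of the restricted isometry property. We do not know which other compression-type tasks admit a bias proportional to $\delta\,\Risk^\star(\pi)$ with their task-driven model.

\part*{Appendix}
\appendix

\section{Notations and classical results}

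We write $\pi[g]:=\int g\,d\pi$ and keep $\E$ for expectation over the sample. The following results are used.

\paragraph{Efron--Stein inequality \cite[Theorem~3.1]{BLM}.} Let $T$ be a square integrable function of independent variables $x_1,\dots,x_n$, and let $T_i$ be a square integrable function that does not depend on $x_i$. Then $\E\norm{T-\E T}^2\le\sum_i\E\norm{T-T_i}^2$. The vector case follows by summing over coordinates.

\paragraph{Bousquet's inequality \cite{Bou}.} Let $W=\sup_g\frac1n\sum_ig(x_i)$, where the $x_i$ are i.i.d.\ and $g$ ranges over a countable class of centered functions with $|g|\le B$ and variance at most $v$. With probability at least $1-e^{-s}$,
\begin{equation}\label{eq:bousquet}
W\le\E W+\sqrt{\frac{2s(v+2B\,\E W)}{n}}+\frac{Bs}{3n}\le2\,\E W+\sqrt{\frac{2sv}{n}}+\frac{4Bs}{3n}.
\end{equation}

\paragraph{Testing bound \cite[Chapter~2]{Tsy}.} If $\mathrm{KL}(P\|Q)\le1/2$, then the total variation distance is at most $1/2$ by Pinsker's inequality. Hence every test between $P$ and $Q$ has average error probability at least $1/4$.

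\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:transfer}}

\subsection{The reweighting lemma}

\begin{lemma}\label{lem:reweight}
Under the assumptions of item~2 of Theorem~\ref{thm:main}, there is a function $\xi$ on $\Z$, depending measurably on the sample, such that $|\xi|\le t$, $\pi[\xi]=0$, and
\[
\E\norm{y-\A((1+\xi)\pi)}^2\le36\,r_n(\pi,t)^2,\qquad \E\,\pi[\xi^2]\le m/n.
\]
\end{lemma}

The idea is to start from the linear weights given by ridge regression and to truncate them smoothly. The mean effect of the truncation is cancelled by a deterministic correction, and its fluctuation is small because truncation is rarely active.

\begin{proof}
We may assume $B>0$. Let $z(x):=\Phi(x)-\A(\pi)$, $\Sigma:=\pi[zz^T]$, $z_i:=z(x_i)$ and $\bar z:=\frac1n\sum_iz_i=y-\A(\pi)$. Set
\[
a:=\frac t4,\qquad\lambda:=\frac{B^2}{a^2n},\qquad G:=(\Sigma+\lambda I)^{-1},\qquad N:=\sum_j\frac{\lambda_j^2}{(\lambda_j+\lambda)^2}\le m.
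\]
For $v\in\RR^m$ define $s_v(x):=\ip{z(x),Gv}$ and $q(v):=\pi[s_v^2]=v^TG\Sigma Gv$. Since $G\Sigma G\preceq I/(4\lambda)$,
\begin{equation}\label{eq:basic}
\pi[s_vz]=v-\lambda Gv,\qquad\E\,q(z_1)=N,\qquad\E\,q(\bar z)=\frac Nn,\qquad q(z_1)\le\frac{B^2}{4\lambda}.
\end{equation}

\emph{Construction.} Let $\psi(s):=a\tanh(s/a)$ and $\varphi(s):=s-\psi(s)$. Then
\[
0\le\varphi'(s)=\tanh^2(s/a)\le\min(1,s^2/a^2),\qquad|\varphi''|\le1/a.
\]
Define
\[
\xi_0(x):=\psi(s_{\bar z}(x))-\E\,\psi(s_{\bar z}(x)),\qquad\xi:=\xi_0-\pi[\xi_0].
\]
We have $|\xi|\le4a=t$ and $\pi[\xi]=0$. Each centering decreases the second moment, and $|\psi(s)|\le|s|$, so $\E\,\pi[\xi^2]\le\E\,q(\bar z)\le m/n$.

Let $T(v):=\pi[\varphi(s_v)z]$. By \eqref{eq:basic}, $\pi[\psi(s_v)z]=v-\lambda Gv-T(v)$. Using $\pi[z]=0$, $\pi[\xi]=0$ and $\E\bar z=0$, we get
\begin{equation}\label{eq:residual}
y-\A((1+\xi)\pi)=\bar z-\pi[\xi_0z]=\lambda G\bar z+\big(T(\bar z)-\E\,T(\bar z)\big).
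\end{equation}

\emph{Variance of $T(\bar z)$.} Let $v:=\bar z-z_1/n$. This vector is independent of $z_1$, and $\E\,q(v)\le N/n$. Taylor's formula for $\varphi$ gives
\[
T(\bar z)-T(v)=\frac1nMGz_1+w,\qquad M:=\pi[\varphi'(s_v)zz^T],\qquad\norm{w}\le\frac{B\,q(z_1)}{2an^2}.
\]
We have $0\preceq M\preceq\Sigma\preceq G^{-1}$, hence $M^{1/2}GM^{1/2}\preceq I$ and $MGM\preceq M$. Also $G\Sigma G\preceq G$. Therefore
\[
\E\big[\norm{MGz_1}^2\mid v\big]=\tr(MG\Sigma GM)\le\tr M\le B^2\pi[\varphi'(s_v)]\le\frac{B^2q(v)}{a^2},
\]
so that $\E\norm{MGz_1}^2\le B^2N/(a^2n)=\lambda N$. By \eqref{eq:basic} and $B^2=a^2n\lambda$,
\[
\E\norm{w}^2\le\frac{B^2}{4a^2n^4}\cdot\frac{B^2N}{4\lambda}=\frac{a^2}{16}\cdot\frac{\lambda N}{n^2}.
\]
As $a\le1/4$, the Efron--Stein inequality yields
\[
\E\norm{T(\bar z)-\E\,T(\bar z)}^2\le n\,\E\norm{T(\bar z)-T(v)}^2\le\Big(\frac{17}{16}\Big)^2\frac{\lambda N}{n}.
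\]

\emph{Conclusion.} We have $\E\norm{\lambda G\bar z}^2=\frac1n\sum_j\lambda^2\lambda_j/(\lambda_j+\lambda)^2$. Apply the triangle inequality in $L^2$ to \eqref{eq:residual}, and then the Cauchy--Schwarz inequality with $1+(17/16)^2\le9/4$:
\[
\E\norm{y-\A((1+\xi)\pi)}^2\le\frac9{4n}\sum_j\frac{\lambda^2\lambda_j+\lambda\lambda_j^2}{(\lambda_j+\lambda)^2}\le\frac9{4n}\sum_j\min(\lambda_j,\lambda).
\]
Since $\lambda/n=16B^2/(tn)^2$, this is at most $36\,r_n(\pi,t)^2$.
\end{proof}

\subsection{Proof of item 2}

Lemma~\ref{lem:reweight} gives \eqref{eq:mean}. For \eqref{eq:tail}, keep the notation above, abbreviate $\rho_t=\rho_t(\pi,y)$ and $r=r_n(\pi,t)$, and define the seminorm
\[
|u|_*:=\sup\big\{\pi[\xi\ip{u,z}]:\ |\xi|\le1,\ \pi[\xi]=0\big\}.
\]
The number $\rho_t$ is the distance from $\bar z$ to a convex set with support function $t|\cdot|_*$. Hence
\begin{equation}\label{eq:dual}
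\rho_t=\sup_{\norm{u}\le1}\big(\ip{u,\bar z}-t|u|_*\big).
\end{equation}
For $\norm{u}\le1$, the choice $\xi=\ip{u,z}/B$ shows that $\pi[\ip{u,z}^2]\le B|u|_*$. Let $s:=\log(1/\zeta)$, let $\theta:=192r+14Bs/(tn)$, and put
\[
W:=\sup\big\{\ip{u,\bar z}:\ \norm{u}\le1,\ t|u|_*\le\theta\big\}.
\]
By \eqref{eq:dual} at level $t/4$, $W\le\rho_{t/4}+\theta/4$. Since $r_n(\pi,t/4)\le4r$, \eqref{eq:mean} gives $\E W\le24r+\theta/4$. Apply \eqref{eq:bousquet} to a countable dense set of vectors $u$, with variance bound $B\theta/t$. With probability at least $1-\zeta$,
\[
W\le48r+\frac\theta2+\sqrt{\frac{2sB\theta}{tn}}+\frac{4Bs}{3n}\le48r+\frac{3\theta}4+\frac{10Bs}{3tn}\le\theta.
\]
On this event, let $\norm{u}\le1$. If $t|u|_*\le\theta$, then $\ip{u,\bar z}\le\theta$. Otherwise, multiplying $u$ by $\theta/(t|u|_*)<1$ shows that $\ip{u,\bar z}\le t|u|_*$. By \eqref{eq:dual}, $\rho_t\le\theta$. \qed

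\subsection{Proof of items 1 and 3 and of Corollary~\ref{cor:transfer}}

We first recall the argument of \cite{GBKT1} for Theorem~\ref{thm:old}, to make clear that it holds for all pairs $(\pi,y)$. For $\tau\in\Model$, \eqref{eq:mm} gives $\norm{\A(\tau)-\A(\tilde\pi)}\le(2+\nu)\norm{y-\A(\tau)}+\varepsilon$, and
\[
\DR_{h_0}(\tau,\hat h)\le\DR_{h_0}(\tilde\pi,\hat h)+\dl{\tau-\tilde\pi}\le\varepsilon'+C\norm{\A(\tau)-\A(\tilde\pi)}+\eta.
\]
This is stability. Then \eqref{eq:old} follows from $\DR_{h_0}(\pi,\hat h)\le D_{h_0}(\pi\|\tau)+\DR_{h_0}(\tau,\hat h)$ and the triangle inequality.

Now let $\pi'=(1+\xi)\pi\in\Nb_t(\pi)$. It satisfies the integrability conditions because $\pi'\le2\pi$. Applying \eqref{eq:old} to $\pi'$,
\begin{equation}\label{eq:key}
\DR_{h_0}(\pi,\hat h)=\DR_{h_0}(\pi',\hat h)-\pi[\xi f_{\hat h}]\le d^{\,t}_{h_0}(\pi,\Model)+K\norm{y-\A(\pi')}+\eta'+|\pi[\xi f_{\hat h}]|.
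\end{equation}
Bound the last term by $t\norm{f_{\hat h}}_{L^1(\pi)}$ and take the infimum over $\pi'$ to obtain \eqref{eq:main}. For a nonnegative loss, $\norm{f_{\hat h}}_{L^1(\pi)}\le\Risk(\pi,\hat h)+\Risk(\pi,h_0)$, which gives \eqref{eq:mainpos}.

For item~3, take $\xi$ from Lemma~\ref{lem:reweight}. The variance condition extends to randomized hypotheses by convexity. Since $\pi[\xi]=0$,
\[
|\pi[\xi f_{\hat h}]|\le\sqrt{\pi[\xi^2]\,V\,\DR_{h_0}(\pi,\hat h)}\le\tfrac12\DR_{h_0}(\pi,\hat h)+\tfrac12V\pi[\xi^2].
\]
Insert this in \eqref{eq:key}, rearrange and take expectations to get \eqref{eq:bern}.

For Corollary~\ref{cor:transfer}, every $\pi'\in\Nb_t(\pi)$ satisfies $\Risk(\pi',\cdot)\ge(1-t)\Risk(\pi,\cdot)$ and $\Risk^\star(\pi')\le(1+t)\Risk^\star(\pi)$. Apply the hypothesis to $\pi'$ and take the infimum over $\pi'$. \qed

\subsection{Proof of \eqref{eq:rf}}

Let $T_\Phi$ be the integral operator on $L^2(\pi)$ with kernel $\operatorname{Re}\ip{\Phi(x),\Phi(x')}$. Its nonzero eigenvalues are those of the second moment matrix of the real feature vector, which dominates $\Sigma$. Let $\Pi$ project onto the first $J$ eigenfunctions of $\E_\omega T_\Phi$. With the $\lambda_j$ in decreasing order, Ky Fan's theorem gives $\sum_{j>J}\lambda_j\le\tr((I-\Pi)T_\Phi)$, and the right side has mean $\sum_{j>J}\mu_j$. Thus $\E_\omega r_n(\pi,t)^2\le4J/(tn)^2+\sum_{j>J}\mu_j/n$. Minimize over $J$. \qed

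\section{Proof of Theorem~\ref{thm:const}}

Let $\alpha:=\gamma/(2C)$. Choose $\tau_1,\dots,\tau_J\in\Model$ whose sketches form an $\alpha$-net of $\A(\Model)$, and let $h_i$ minimize the risk of $\tau_i$. Given $y$, define
\[
M_{ij}:=\Risk(\tau_i,h_j)-\Risk(\tau_i,h_i)-C\norm{y-\A(\tau_i)}-\eta/2.
\]
By the LRIP and the triangle inequality,
\[
M_{ij}+M_{ji}\le\dl{\tau_i-\tau_j}-C\norm{y-\A(\tau_i)}-C\norm{y-\A(\tau_j)}-\eta\le0.
\]
So $w^TMw\le0$ for every probability vector $w$. By von Neumann's minimax theorem,
\[
\min_q\max_ww^TMq=\max_w\min_qw^TMq\le0,
\]
and there is a probability vector $q$ with $(Mq)_i\le0$ for all $i$. Take the one of least Euclidean norm, which depends measurably on $y$, and view it as a distribution on $h_1,\dots,h_J$. Since $h_i$ is optimal for $\tau_i$, we have $\DR_{h_0}(\tau_i,q)\le C\norm{y-\A(\tau_i)}+\eta/2$ for all $i$ and $h_0$. For $\tau\in\Model$, pick $i$ with $\norm{\A(\tau)-\A(\tau_i)}\le\alpha$. Then
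\[
\DR_{h_0}(\tau,q)\le\DR_{h_0}(\tau_i,q)+C\alpha+\eta\le C\norm{y-\A(\tau)}+\tfrac32\eta+\gamma.
\]

For sharpness, let $\Z=\Hyp=\{0,1\}$, $\Phi(x)=x$ and $\Model=\{\delta_0,\delta_1\}$. For $\beta\in(0,1)$, set $\ell(x,x)=0$, $\ell(0,1)=\beta$ and $\ell(1,0)=1-\beta$. The LRIP holds with $C=1$ and $\eta=0$. If a $(K,\gamma)$-stable procedure returns $1$ with probability $q$ at $y=0$, then $\beta q\le\gamma$ and $(1-\beta)(1-q)\le K+\gamma$. This is possible for all $\gamma>0$ only if $K\ge1-\beta$. Exact moment matching returns $0$ for all $y<1/2$, which forces $1-\beta\le K/2+\gamma$. Take $\beta$ small. \qed

\section{Proof of Theorem~\ref{thm:closed} and Corollary~\ref{cor:ct}}

Draw i.i.d.\ pairs $(x_i,x_i')$ from the coupling. This does not change the law of $y$. Let $y'$ be the sketch of the $x_i'$. Then $y-y'$ is an average of $n$ independent copies of $U$, so $\E\norm{y-y'}\le b_n$. Since $\Nb_t(\tau)\subset\Model$, we have $d^{\,t}_{h_0}(\tau,\Model)=0$. Inequality \eqref{eq:mainpos}, applied to $\tau$ and $y$, gives
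\[
(1-t)\DR_{h_0}(\tau,\hat h)\le2t\,\Risk(\tau,h_0)+K\big(\norm{y-y'}+\rho_t(\tau,y')\big)+\eta'.
\]
Take expectations, apply \eqref{eq:mean} to $\tau$ and $y'$, and use $\DR_{h_0}(\pi,\hat h)\le D_{h_0}(\pi\|\tau)+\DR_{h_0}(\tau,\hat h)$. This proves the theorem.

For the corollary take $X'=P_{h_0}X$ and $\tau=P_{h_0}\pi$. The losses are $\tau$-integrable because $\ell(X',h)^{1/p}\le\ell(X,h_0)^{1/p}+\ell(X,h)^{1/p}$. All reweightings of $\tau$ have zero risk at $h_0$, so they lie in $\CT$. The covariance of $\Phi(X')$ has rank at most $m_0$, so $r_n(\tau,t)\le B\sqrt{m_0}/(tn)$. In the Lipschitz case, Jensen's inequality gives $b_n\le L\,\E\,\mathrm{dist}(X,X')\le L\,\Risk(\pi,h_0)^{1/p}$. \qed

\section{Proof of Theorem~\ref{thm:pca} on compressive PCA}

Write $S:=\Sigma_\pi$, with eigenvalues $s_1\ge\dots\ge s_d$. Let $T:=\Risk^\star(\pi)=\sum_{i>k}s_i$, $s:=s_{k+1}$, $\hat P:=P_{\hat h}$, and $x:=\Risk(\pi,\hat h)-T$. Following \cite{Can}, split the spectral decomposition of $S$ into consecutive blocks of $k$ eigenvalues: $S=S_0+E$, with $E=\sum_{j\ge1}E_j$. With $e:=\norm{E_1}_F$,
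\begin{equation}\label{eq:blocks}
e^2\le sT,\qquad e\le\sqrt k\,s,\qquad\sum_{j\ge2}\norm{E_j}_F\le\sum_{j\ge1}\frac{\tr E_j}{\sqrt k}=\frac{T}{\sqrt k}.
\end{equation}
We bound $\Gamma:=\norm{S-\hat S}_F^2-\norm{E}_F^2$ from both sides.

\paragraph{Lower bound.}
Let $\mu_1\ge\dots\ge\mu_k\ge0$ be the $k$ largest eigenvalues of $\hat PS\hat P$. By interlacing $\mu_i\le s_i$, and $x=\sum_{i\le k}(s_i-\mu_i)$. The map $Y\mapsto\hat PY\hat P$ is an orthogonal projection that fixes $\hat S$, so $\norm{S-\hat S}_F^2\ge\norm{S}_F^2-\norm{\hat PS\hat P}_F^2$. Since $s_i+\mu_i\ge\max(s,s_i-\mu_i)$,
\begin{equation}\label{eq:gammalow}
\Gamma\ge\sum_{i\le k}(s_i+\mu_i)(s_i-\mu_i)\ge\max\big(sx,\ x^2/k\big).
\end{equation}

\paragraph{Upper bound.}
Let $H:=\hat S-S_0$ and $u:=\norm{H}_F$. The positive and negative parts $H_\pm$ have rank at most $k$, because $-S_0\preceq H\preceq\hat S$. Also $\norm{H_+}_F+\norm{H_-}_F\le\sqrt2u$. Polarization of \eqref{eq:rip} shows that $|\ip{\M(Y),\M(Y')}-\ip{Y,Y'}|\le\delta\norm{Y}_F\norm{Y'}_F$ when $Y$ and $Y'$ have rank at most $k$. Hence, by \eqref{eq:blocks},
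\[
\ip{\M(H),\M(E)}\le\ip{H,E}+\sqrt2\,\delta u\big(e+T/\sqrt k\big).
\]
Put $z:=y-\M(S)$, $w:=\sqrt2(\delta T+\sqrt k\norm{z})$ and $a:=\sqrt2\delta e+w/\sqrt k$. Comparing $\hat S$ with $S_0$ in the least squares problem gives $\norm{\M(H)}^2\le2\ip{\M(H),\M(E)+z}$. As $\norm{\M(H)}\le\sqrt2u$,
\begin{equation}\label{eq:ls}
(1-\delta)u^2\le2\ip{H,E}+2ua.
\end{equation}
Von Neumann's trace inequality gives $\ip{H,E}\le\ip{H_+,E}\le ue$, so $u\le2(e+a)/(1-\delta)$. Using \eqref{eq:ls} again,
\[
\Gamma=u^2-2\ip{H,E}\le u(\delta u+2a)\le\frac{4(e+a)(\delta e+a)}{(1-\delta)^2}.
\]
With $c:=1+\sqrt2$, \eqref{eq:blocks} yields
\[
(e+a)(\delta e+a)\le\Big(ce+\frac w{\sqrt k}\Big)\Big(c\delta e+\frac w{\sqrt k}\Big)\le s(c^2\delta T+2cw)+\frac{w^2}k.
\]
Thus $\Gamma\le s\alpha+\beta^2/k$, where $\alpha:=4(c^2\delta T+2cw)/(1-\delta)^2$ and $\beta:=2w/(1-\delta)$.

\paragraph{Proof of \eqref{eq:pca1}.}
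If $x>\alpha+\beta$, then \eqref{eq:gammalow} gives $\Gamma>0$ and $\Gamma\le\Gamma(\alpha/x+\beta^2/x^2)<\Gamma$, which is impossible. So
\[
(1-\delta)^2x\le4c^2\delta T+(8c+2)w=(28+18\sqrt2)\,\delta T+(16+10\sqrt2)\sqrt k\,\norm{z}.
\]
The two constants are below $54$ and $31$.

\paragraph{Proof of \eqref{eq:pca2}.}
Let $P$ project onto the span $h^\star$ of $k$ leading eigenvectors of $S$. Put $\Delta:=S-\Sigma_{\hat\pi_n}$, $\kappa:=54\delta/(1-\delta)^2$ and $v:=kR^2/n$. Applying \eqref{eq:pca1} to $\hat\pi_n$, for which there is no noise, gives $\Risk(\hat\pi_n,\hat h)-\Risk(\hat\pi_n,h^\star)\le\kappa\Risk(\hat\pi_n,h^\star)$. Since $P-\hat P=P(I-\hat P)-(I-P)\hat P$,
\[
x\le\kappa\Risk(\hat\pi_n,h^\star)+\tr\big(\Delta P(I-\hat P)\big)-\tr\big(\Delta(I-P)\hat P\big).
\]
Let $S^{-1/2}$ be the pseudo-inverse of $S^{1/2}$. Almost surely the samples lie in the range of $S$, and $P$ commutes with $S$, so $\Delta P=\Delta PS^{-1/2}S^{1/2}$. Moreover $\norm{S^{1/2}(I-\hat P)}_F^2=T+x$. Hence
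\[
x\le\kappa\Risk(\hat\pi_n,h^\star)+\norm{\Delta PS^{-1/2}}_F\sqrt{T+x}+\sqrt k\,\norm{\Delta(I-P)}_F.
\]
By independence of the samples,
\[
\E\norm{\Delta PS^{-1/2}}_F^2\le\frac{R^2}n\E\norm{S^{-1/2}PX}^2\le v,\qquad k\,\E\norm{\Delta(I-P)}_F^2\le\frac{kR^2}{n}\E\norm{(I-P)X}^2=vT.
\]
The Cauchy--Schwarz inequality gives $\E x\le\kappa T+2\sqrt{vT}+\sqrt{v\,\E x}$. Bounding the last term by $(v+\E x)/2$ proves \eqref{eq:pca2}. \qed

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's hypercube method \cite{Tsy}. Given $b_1,\dots,b_m\in(0,B/2]$, put $w_j:=Cb_j^2/\norm{b}$, so that $\sum_j(w_j/b_j)^2=C^2$ and $\sum_jw_j=C\norm{b}$. With $(e_j)$ the canonical basis of $\RR^m$, let
\[
\Z:=\{0\}\cup\{\pm w_je_j:j\le m\},\qquad\Phi(0):=0,\qquad\Phi(\pm w_je_j):=\pm b_je_j.
\]
A hypothesis $h\in\{-1,1\}^m$ has centers $0,h_1w_1e_1,\dots,h_mw_me_m$, and the loss is the distance to the nearest center. It equals $w_j$ at $-h_jw_je_j$ and vanishes at the centers. Therefore $\ell(\cdot,h)-\ell(\cdot,h')=\ip{u,\Phi}$ with $u_j=(h_j'-h_j)w_j/(2b_j)$. Since $\norm{u}\le C$, the LRIP holds for all pairs of distributions.

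For $\varsigma\in\{-1,1\}^m$, $\alpha\le1/m$ and $\gamma\le1$, let $\pi_\varsigma$ give mass $\alpha(1\pm\gamma\varsigma_j)/2$ to $\pm w_je_j$, and the remaining mass to $0$. These distributions form $\mathcal P$. The covariance of the features is at most $\diag(\alpha b_j^2)$, and
\[
\Risk^\star(\pi_\varsigma)=\frac{\alpha(1-\gamma)}2C\norm{b},\qquad\Risk(\pi_\varsigma,h)-\Risk^\star(\pi_\varsigma)=\alpha\gamma\sum_jw_j\mathbf 1\{h_j\ne\varsigma_j\}.
\]
Draw $\varsigma$ uniformly at random.

For item~1, choose $\gamma=10t\le1/2$, $\alpha=1/(800t^2n)$ and $b_j^2=\min(B^2/4,\lambda_j/\alpha)$. If two sign vectors differ in one coordinate, the divergence between the laws of the samples is
\[
n\alpha\gamma\log\frac{1+\gamma}{1-\gamma}\le4n\alpha\gamma^2=\frac12.
\]
So $\hat h_j\ne\varsigma_j$ with probability at least $1/4$, for each $j$. On average over $\varsigma$,
\[
(1-t)\E\,\Risk(\pi_\varsigma,\hat h)-(1+t)\Risk^\star(\pi_\varsigma)\ge\alpha C\norm{b}\Big(\frac{(1-t)\gamma}4-t\Big)\ge\alpha tC\norm{b}.
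\]
The claim follows from $(\alpha tb_j)^2=\min\big(B^2/(1600tn)^2,\ \lambda_j/(800n)\big)$.

For item~2, choose $\gamma=1$, $\alpha=1/(2n)$ and $b_j=B/2$. Then $\Risk^\star(\pi_\varsigma)=0$. With probability $(1-\alpha)^n\ge1/2$, neither of the points $\pm w_je_j$ is observed, and in that case $\hat h_j\neq\varsigma_j$ with probability $1/2$. The average risk is at least $\alpha C\norm{b}/4=CB\sqrt m/(16n)$.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:median}]
Differences of losses are $2$-Lipschitz, which gives the LRIP on Dirac measures. We have $P_\theta\pi_\theta=\delta_\theta$, $\A(\pi_\theta)=\A(\delta_\theta)$, $D_\theta(\pi_\theta\|\delta_\theta)=0$ and $m_0=0$. The excess risk of $h$ is at least $|h-\theta|/2$.

With probability at least $1/2$, the number $N$ of draws from the Gaussian component is at least $n/2$. Given such an $N$, the sketch is Gaussian with mean $\theta$ and variance at least $\sigma^2/n$. For $\theta\in\{0,\sigma/\sqrt n\}$, the two conditional laws have divergence at most $1/2$. So for one of these values, $|\hat h-\theta|\ge\sigma/(2\sqrt n)$ with probability at least $1/8$.
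\end{proof}

\begin{proof}[Proof for Example~\ref{ex:slow}]
Let $\Z=\{-1,1\}^2$, $\Hyp=\{-1,1\}$, $\Phi(\varsigma,u)=u$ and $\ell((\varsigma,u),h)=\mathbf 1\{h\ne\varsigma\}$. Put $\gamma:=1/\sqrt{8n}$. Under $\tau_\pm$, let $\varsigma=\pm1$ and let $u$ have mean $\pm\gamma$. The LRIP holds on $\{\tau_+,\tau_-\}$ with $C=1/\gamma$. The two laws of the $n$ features have divergence at most $4n\gamma^2=1/2$. So the expected risk is at least $1/4\ge C/(12\sqrt n)$ under one of them.

For maximum likelihood, keep only the variable $u$ and use the negative log-likelihoods of its two laws as losses. The LRIP holds with $C=\log\frac{1+\gamma}{1-\gamma}$, and the wrong hypothesis has excess risk $C\gamma$. The same testing bound gives $C\gamma/4\ge C/(12\sqrt n)$.
\end{proof}

\end{document}
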